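# Optimal Regret for Smooth Gaussian Processes on Arbitrary Search Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the regret of noisy Gaussian process optimization depends on the search space. For a class of smooth kernels containing the squared exponential and the Matérn kernels with $\nu>2$, and for every compact $\mathcal X\subseteq[0,1]^D$, we determine the Bayes-optimal cumulative regret up to logarithmic factors that do not depend on $\mathcal X$. The answer is a deterministic volume in $\mathbb R^D$. Unless $\mathcal X$ is too thin, it depends only on the nearest-point map of $\mathcal X$. After $n$ queries the optimal regret is $\min(\sqrt n,N^2)$ on a grid of mesh $1/N$, and $n^{(1+s)/4}$ on a Cantor set of dimension $s$. From dimension two on, covering numbers do not determine it. We also give finite spaces where upper confidence bound algorithms incur the cube of the optimal regret.

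## 1 Introduction

In Bayesian optimization an unknown function is modeled as a Gaussian process (GP) and queried sequentially under noise. The classical analysis of GP-UCB [22] takes a union bound over a discretization of the search space. Contal, Malherbe and Vayatis [5] argued that the regret should instead reflect the intrinsic complexity of that space. Their Chaining-UCB algorithm measures this complexity by covering numbers, an approach continued in [6, 21]. For the squared exponential (SE) kernel they obtain $\mathcal O(\sqrt{n(\log n)^{D+2}})$ on every compact subset of $\mathbb R^D$. This rate is the same for a cube, a grid and a pair of points, so it leaves open which feature of the space governs the regret.

Sharp answers are known at two extremes. For a fixed finite set of independent arms the Bayes regret has order $\log^2 n$ [12]. It has order $\sqrt n$ for linear rewards on a sphere [18] and, up to logarithms, for smooth GPs on an interval [20]. Upper bounds $\tilde{\mathcal O}(\sqrt n)$ on a cube are proved in [10, 23], and [16] matches the lower bound within a factor $\log\log n$ for the SE kernel. The minimax regret over a ball of the reproducing kernel Hilbert space (RKHS) never falls below $\sqrt n$, up to logarithms [14]. To our knowledge the Bayesian rate on a general search space was unknown.

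We make two contributions. First, we characterize the optimal regret on every compact set, with matching bounds that are uniform in the set. Second, we reduce this characterization to a purely geometric formula for large classes of sets, and compute the resulting rates.

Several tools are borrowed. Measuring difficulty by alternatives that are costly to detect goes back to Graves and Lai [9]. Our algorithm is a GP version of the design scheme of [24], analyzed with Elfving's duality [7], random designs as in [3] and barycentric spanners [1]. The lower bound uses the anti-concentration argument of [15, 4]. The main new step is a two-sided comparison between the sample path near its constrained maximum and a paraboloid with a uniformly distributed vertex. It adapts the sliding paraboloid method for elliptic equations [19].

Section 2 gives the framework and the algorithm, Section 3 states the main results, and Section 4 applies them. The proofs are in the appendices.

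## 2 The Gap-Design algorithm

**Bayesian optimization framework.** Let $f$ be a centered GP on $Q=[0,1]^D$ with known kernel $k$, where $k(x,x)\le1$, and RKHS $(\mathcal H,\|\cdot\|)$. The search space is any nonempty compact $\mathcal X\subseteq Q$. At iteration $t$ a policy queries $x_t\in\mathcal X$ and observes $f(x_t)$ plus independent $\mathcal N(0,\eta^2)$ noise, with $\eta>0$. Let $x^\star$ be a measurably chosen maximizer of $f$ on $\mathcal X$, and set
$$\Delta(x)=f(x^\star)-f(x),\qquad R_n=\sum_{t\le n}\Delta(x_t),\qquad R_n^\star=\inf\mathbb E R_n .$$
The infimum is over all adaptive randomized policies, which may know $n$.

Write $\|g\|_{C^2}$ for the supremum over $Q$ of $\max(|g|,|\nabla g|,\|\nabla^2g\|_{\rm op})$. We assume throughout:

**(S)** The paths of $f$ belong to $C^2(Q)$, and the closure of $\mathcal H$ in $C^2(Q)$ contains the polynomials of degree at most two.

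The second condition holds for stationary kernels with a continuous positive spectral density. Their RKHS contains $P(x)\chi(ax)$ for any polynomial $P$ and any $\chi$ with $\chi(0)=1$ and smooth compactly supported Fourier transform, and one lets $a\to0$. Thus (S) covers the SE kernel and the Matérn kernels with $\nu>2$.

For a finite multiset $S\subseteq\mathcal X$, let $d_S(x,x')$ be the posterior standard deviation of $f(x)-f(x')$ given observations at $S$. Equivalently,
$$d_S(x,x')=\sup\Big\{h(x)-h(x'):\ \|h\|^2+\eta^{-2}\sum_{y\in S}h(y)^2\le1\Big\}.\tag{1}$$
We write $\mu_t$ and $d_t$ for the posterior mean and pseudo-distance after $t$ queries.

The constants $c,C>0$ depend only on $k,\eta,D$ and may change from line to line. For $n\ge3$, the notation $A\lesssim B$ means $A\le C(\log n)^CB$, and $A\approx B$ means $A\lesssim B\lesssim A$.

**An algorithm via localized designs.** Algorithm 1 proceeds through geometrically decreasing accuracies $\epsilon$. At each level it buys, at the lowest estimated regret, enough observations to make posterior distances small compared with estimated gaps. It may query clearly suboptimal points when they are informative. We take $\beta=C_0\sqrt{\log n}$ for a large constant $C_0$. For measurability, designs are taken from a countable dense subset of $\mathcal X$.

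> **Algorithm 1: Gap-Design**$(\mathcal X,k,\eta,n)$
>
> Set $\epsilon\leftarrow8\beta$. Repeat the following, stopping as soon as $n$ queries are made.
>
> 1. Let $\hat x$ maximize the current posterior mean $\mu$ on $\mathcal X$. Set $\hat w(x)=\mu(\hat x)-\mu(x)+\epsilon$.
> 2. Call $S$ admissible if $d_S(x,x')\le(\hat w(x)+\hat w(x'))/(64\beta)$ for all $x,x'\in\mathcal X$. Let $K_\epsilon$ be the infimum of the cost $\sum_{y\in S}\hat w(y)$ over admissible $S$.
> 3. If $\epsilon<1/n$ or $K_\epsilon>n\epsilon$, query $\hat x$ in all remaining iterations.
> 4. Otherwise query an admissible $S$ of cost at most $2K_\epsilon$, and set $\epsilon\leftarrow\epsilon/2$.

## 3 Main results

**Guarantees on the regret.** Let $Z$ be the set of $z\in[-1,2]^D$ for which some $\pi(z)\in\mathcal X$ satisfies
$$g_z(x):=|x-z|^2-|\pi(z)-z|^2\ \ge\ \tfrac12|x-\pi(z)|^2\qquad\text{for all }x\in\mathcal X.\tag{2}$$
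In words, $\pi(z)$ is the point of $\mathcal X$ nearest to $z$, and it remains nearest when $z$ moves twice as far from it. The function $g_z$ is the gap function of the paraboloid $-|\cdot-z|^2$ on $\mathcal X$.

Consider a function $g\ge0$ on $\mathcal X$ vanishing at a base point $x^\circ$. The base point is $\pi(z)$ for $g_z$ and $x^\star$ for $\Delta$. We call $g$ **$(b,\epsilon,\rho)$-hard** if there are $h\in\mathcal H$ and $x\in\mathcal X$ with
$$\|h\|\le\rho,\qquad h(x)-h(x^\circ)\ge g(x)+\epsilon,\qquad b\,h(y)^2\le g(y)+\epsilon\quad\text{for all }y\in\mathcal X.\tag{3}$$
Adding $h$ to the objective makes $x^\circ$ suboptimal by $\epsilon$, yet detecting $h$ takes regret of order $b$ or about $b/\epsilon$ queries. The complexity of the search space is
$$\Gamma_n(\mathcal X)=1+\sup_{0<b\le n\epsilon}\ b\cdot\operatorname{vol}\{z\in Z:\ g_z\text{ is }(b,\epsilon,1)\text{-hard}\}.$$

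**Theorem 1.** *Under (S), for every nonempty compact $\mathcal X\subseteq Q$ and every $n\ge3$,*
$$1+R_n^\star\ \approx\ \Gamma_n(\mathcal X).$$
*Algorithm 1 attains the upper bound. The implied constants do not depend on $\mathcal X$.*

The space may be finite or infinite and may depend on $n$. Neither its cardinality nor the information gain enters the bounds. Since (3) gives $g(x)+\epsilon\le2\sqrt{(g(x)+\epsilon)/b}$, hardness implies
$$\epsilon\le g(x)+\epsilon\le4/b.\tag{4}$$
Hence only $b\le2\sqrt n$ contributes, and $\Gamma_n\le C\sqrt n$ for every $\mathcal X$.

**A formula without the kernel.** For $z\in Z$, let $\omega(z,u)$ be the largest value of $|x-\pi(z)|$, where $x$ is a nearest point of $\mathcal X$ to some $z'$ with $|z'-z|\le u$. Define
$$G_n(\mathcal X)=1+\sup_{u>0}\ u^{-2}\operatorname{vol}\Big\{z\in Z:\ \omega(z,u)\ge\frac1{nu^3}\Big\}.$$
Learning a gradient to accuracy $u$ costs at least of order $u^{-2}$, and not learning it costs about $nu\,\omega(z,u)$. The volume counts the vertices for which learning is worth its price.

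Call a compact $Y\subseteq[0,1]$ *$K$-spread* if, for all $u\le1/K$, every point of $Y$ having another point of $Y$ within distance $u$ also has one at a distance in $[u,Ku]$. The unit interval and its regular grids are $2$-spread. The two-piece Cantor set of ratio $\lambda<1/2$ is $(2/\lambda)$-spread.

**Theorem 2.** *Under (S), $G_n(\mathcal X)\le C\,\Gamma_n(\mathcal X)$ for every $\mathcal X$. Conversely:*

*(a) If $\mathcal X$ is a product of $K$-spread sets, then $\Gamma_n\le C_KG_n$.*

*(b) Let $k$ be an SE kernel. Suppose that for $1\le m\le\log n$,*
$$\sup_Q|P|\le K^m\sup_{\mathcal X}|P|\quad\text{for all polynomials }P\text{ of degree at most }m.\tag{5}$$
*Then $\Gamma_n\le n^{o(1)}G_n$, where the $o(1)$ depends only on $K,k,D$.*

Inequality (5) holds for all $m$, with some $K$, whenever $\mathcal X$ is not pluripolar [11]. This includes every compact set of positive volume, and every compact subset of the line of positive Hausdorff dimension [17].

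Let $N(Y,u)$ denote the Euclidean covering number of $Y$ at radius $u$.

**Corollary 1.** *Assume (S).*

*(a) For the grid $\mathcal X=\{0,\frac1N,\dots,1\}^D$, uniformly in $N$, $\ 1+R_n^\star\approx\min(\sqrt n,N^2)$.*

*(b) Let $\mathcal X=Y_1\times\dots\times Y_D$, where each $Y_i$ is $K$-spread and has no isolated point. With constants depending also on $K$,*
$$1+R_n^\star\approx n^{1/4}\max_iN(Y_i,n^{-1/4}).$$

*(c) For an SE kernel and any compact $\mathcal X\subseteq[0,1]$ of positive Hausdorff dimension and upper box dimension $s$,*
$$\limsup_{n\to\infty}\frac{\log R_n^\star}{\log n}=\frac{1+s}4 .$$

## 4 Practical considerations and examples

**The effect of discretization.** By Corollary 1(a), a grid behaves like the continuum until $n$ reaches $N^4$. After that the optimal regret grows only by logarithmic factors. The polynomial part of the rate is $N^2$ in every dimension, although the grid has about $N^D$ points.

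**The role of covering numbers.** For the subsets of the line in Corollary 1, covering numbers determine the regret, as the approach of [5] suggests. In the plane they do not. Let $\mathcal C_s$ be the two-piece Cantor set of dimension $s$. Both $\mathcal C_{3/4}\times\mathcal C_{3/4}$ and $[0,1]\times\mathcal C_{1/2}$ have covering numbers of order $u^{-3/2}$. Their optimal regrets are $n^{7/16}$ and $n^{1/2}$, up to logarithms.

**The limits of optimism.** The analyses of GP-UCB and Chaining-UCB bound $\Delta(x_t)$ by the posterior deviation at $x_t$, up to logarithms. For the SE kernel and confidence parameter $n^{-2}$ they yield $\mathbb E\sum_{t\le n}\Delta(x_t)^2\lesssim1$. This property alone forces a polynomial loss on some spaces. The next result is a Bayesian counterpart of the asymptotic suboptimality of optimism shown in [13].

**Proposition 1.** *Let $D=1$, let $k$ be an SE kernel, and let $n$ be large. With $J=\lceil2\log^2n\rceil$, set*
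$$\mathcal X=\{0,n^{-1/2}\}\cup\{\tfrac12+\tfrac j{2J}:0\le j\le J\}.$$
*Then $R_n^\star\le n^{1/6+o(1)}$. Every policy with $\mathbb E\sum_{t\le n}\Delta(x_t)^2\le B$, where $B\ge1$, has $\mathbb ER_n\ge c\sqrt n/B^2$.*

**Conclusion.** For smooth priors in fixed dimension, $\Gamma_n$ gives the optimal regret on every search space up to logarithmic factors. We have not optimized these factors. Their exponents grow with $D$, and the bounds of [16, 20] are sharper in their settings. Algorithm 1 uses the horizon, and we make no claim about its running time. Rough kernels fall outside our analysis.

## References

[1] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

[2] V. Bogachev. *Gaussian Measures*. AMS, 1998.

[3] R. Camilleri, J. Katz-Samuels, K. Jamieson. High-dimensional experimental design and kernel bandits. *ICML*, 2021.

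[4] V. Chernozhukov, D. Chetverikov, K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Relat. Fields*, 2015.

[5] E. Contal, C. Malherbe, N. Vayatis. Optimization for Gaussian processes via chaining. arXiv:1510.05576.

[6] E. Contal, N. Vayatis. Stochastic process bandits: upper confidence bounds algorithms via generic chaining. arXiv:1602.04976.

[7] G. Elfving. Optimum allocation in linear regression theory. *Ann. Math. Statist.*, 1952.

[8] H. Federer. Curvature measures. *Trans. AMS*, 1959.

[9] T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.

[10] S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*, 2025.

[11] M. Klimek. *Pluripotential Theory*. Oxford, 1991.

[12] T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.*, 1987.

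[13] T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

[14] C. Ma, J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.

[15] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

[16] Posterior-Width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358.

[17] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge, 1995.

[18] P. Rusmevichientong, J. Tsitsiklis. Linearly parameterized bandits. *Math. Oper. Res.*, 2010.

[19] O. Savin. Small perturbation solutions for elliptic equations. *Comm. PDE*, 2007.

[20] J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. *ICML*, 2018.

[21] S. Shekhar, T. Javidi. Gaussian process bandits with adaptive discretization. arXiv:1712.01447.

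[22] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inf. Theory*, 2012.

[23] S. Takeno, S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.

[24] A. Wagenmaker, J. Katz-Samuels, K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.

## A Proof of Theorem 1

Let $\Gamma_n^\rho$ be defined like $\Gamma_n$, with $(b,\epsilon,\rho)$-hardness, and let
$$\Pi_n^\rho=1+\sup_{0<b\le n\epsilon}b\cdot\Pr[\Delta\text{ is }(b,\epsilon,\rho)\text{-hard}].$$
We first show that these quantities agree, up to logarithms, when $\rho$ varies by logarithmic factors. We then bound the regret above using a large $\rho$ and below using a small $\rho$.

### A.1 Preliminaries

We use standard facts on Gaussian measures [2]. First, $\|h\|_{C^2}\le C\|h\|$, so $d_t(x,x')\le C|x-x'|$. Second, $\mathbb E\exp(c\|f\|_{C^2}^2)\le C$, and by Jensen's inequality the same holds for $\mu_t$. Third, the support of the law of $f$ in $C^2(Q)$ is the closure of $\mathcal H$.

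Fix $\theta>0$ small in terms of $D$. By (S) there are finite combinations of kernel sections $\psi_0,\psi_1,\dots,\psi_D,\psi_+$ within $\theta$, in $C^2$ norm, of the functions $1,x_1,\dots,x_D,|x|^2$. Let $V$ be their span. Put $\psi=(\psi_1,\dots,\psi_D)$, and let $A(x)$ be the matrix with columns $\nabla\psi_i(x)$. Then $A^{-1}-I$ is $\mathcal O(\theta)$ and $\mathcal O(\theta)$-Lipschitz.

Each $h\in V$ equals $\sum_ja_jk(\cdot,y_j)$ with $\sum_j|a_j|\le C\|h\|$. The Cameron–Martin density of $f+h$ is $\exp(\sum_ja_jf(y_j)-\|h\|^2/2)$. So for measurable $\Phi\ge0$,
$$\mathbb E\,\Phi(f+h)\le\mathbb E\big[\Phi(f)\exp(C\|h\|\,\|f\|_\infty)\big].\tag{6}$$

For $a\in Q$ and a unit vector $v$, set
$$\ell_{a,v}=\langle v,\psi\rangle-\langle v,\psi(a)\rangle\frac{\psi_0}{\psi_0(a)},\qquad q_a=\psi_+-\langle A(a)^{-1}\nabla\psi_+(a),\psi\rangle .$$
Both belong to $V$ and have norm at most $C$. On $Q$ they satisfy
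$$\ell_{a,v}(a)=0,\qquad|\nabla\ell_{a,v}-v|\le\tfrac12,\qquad\tfrac12|y-a|^2\le q_a(y)-q_a(a)\le2|y-a|^2.\tag{7}$$

Adding (2) for $(z,\pi(z'))$ and for $(z',\pi(z))$ gives $2\langle z-z',\pi(z)-\pi(z')\rangle\ge|\pi(z)-\pi(z')|^2$. Hence $\pi$ is $2$-Lipschitz on the compact set $Z$, as in [8]. The set of $z$ with $g_z$ hard is compact, because closed balls of $\mathcal H$ are compact in $C(Q)$.

**Lemma 1.** *Let $z\in Z$ and $u>0$.*

*(i) $\omega(z,u)\le4u$, and a point $x$ attaining $\omega(z,u)$ has $g_z(x)\le2u\,\omega(z,u)$.*

*(ii) If $x\in\mathcal X$ and $g_z(x)\le u|x-\pi(z)|$, then $\omega(z,u)\ge|x-\pi(z)|/2$.*

*(iii) $G_n\le C(1+\rho^{-2})\Gamma_n^\rho$ for all $\rho>0$.*

*Proof.* Write $\pi=\pi(z)$. The nearest points to $z'$ minimize $g_z(y)-2\langle z'-z,y-\pi\rangle$, which vanishes at $\pi$. Together with (2) this proves (i).

For (ii), let $r=|x-\pi|>0$ and $z'=z+u(x-\pi)/r$. The minimized expression is at most $-ur$ at $x$, so a minimizer $y$ has $2u|y-\pi|\ge ur$.

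For (iii), suppose $r=\omega(z,u)\ge1/(nu^3)$ is attained at $x$. Take $\epsilon=1/(nu^2)\le ur$ and $h=6u\,\ell_{\pi,(x-\pi)/r}$. Then
$$h(x)-h(\pi)\ge3ur\ge g_z(x)+\epsilon,\qquad h(y)^2\le81u^2|y-\pi|^2\le162u^2g_z(y).$$
So $g_z$ is $(b,\epsilon,Cu)$-hard with $b=1/(162u^2)\le n\epsilon$. This handles $u\le\rho/C$. Larger $u$ contribute at most $C\rho^{-2}$ to $G_n$. ∎

### A.2 From sample paths to paraboloids

**Lemma 2.** *(i) Let $L\ge1$ and $z_L=x^\star+\nabla f(x^\star)/(2L)$. If $\|f\|_{C^2}\le L$, then $z_L\in Z$, $\pi(z_L)=x^\star$, and on $\mathcal X$*
$$\Delta(x)+\tfrac L2|x-x^\star|^2\le L\,g_{z_L}(x)\le\Delta(x)+\tfrac{3L}2|x-x^\star|^2.\tag{8}$$
*For Borel $W\subseteq Z$ we have $\Pr[\|f\|_{C^2}\le L,\ z_L\in W]\le CL^D\operatorname{vol}W$.*

*(ii) For compact $W\subseteq Z$, with probability at least $c\operatorname{vol}W$ there is $z\in W$ such that $g_z/2\le\Delta\le2g_z$ on $\mathcal X$.*

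*Proof.* (i) We have $L(|x-z_L|^2-|x^\star-z_L|^2)=L|x-x^\star|^2-\langle\nabla f(x^\star),x-x^\star\rangle$. Taylor's formula gives (8), and hence (2). Also $|z_L-x^\star|\le1/2$, so $z_L\in Z$.

Decompose $f=f_0+\langle p,\psi\rangle$, where $p$ is a nondegenerate Gaussian vector in $\mathbb R^D$ independent of $f_0$, and fix $f_0$. Let $p,p'$ give functions $f,f'$ of $C^2$ norm at most $L$, with maximizers $x,x'$ and vertices $z,z'$. Then
$$|A(x)(p-p')|=|\nabla f(x)-\nabla f'(x)|\le2L|z-z'|+3L|x-x'|\le8L|z-z'|.$$
So the set of relevant $p$ is a $16L$-Lipschitz image of a subset of $W$. The density of $p$ is bounded, which proves the claim.

(ii) Let $U$ be the open $C^2$ ball of radius $\theta$ around $-|\cdot|^2$. It has positive probability. For $F\in U$ and $z\in Z$, put $\tilde F=F+|\cdot|^2$ and
$$p(z)=A(\pi(z))^{-1}\big(2z-\nabla\tilde F(\pi(z))\big).$$
The function $F+\langle p(z),\psi\rangle$ has the same gradient at $\pi(z)$ as $-|\cdot-z|^2$, and its Hessian is $-2I+\mathcal O(\theta)$. By (2), it is maximized on $\mathcal X$ at $\pi(z)$ and its gaps lie between $g_z/2$ and $2g_z$.

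The map $z\mapsto p(z)-2z$ is $\mathcal O(\theta)$-Lipschitz. So $|p(z)-p(z')|\ge|z-z'|$ and $\operatorname{vol}p(W)\ge\operatorname{vol}W$. Also $|p(z)|\le C$. If $E$ is the event in the statement, Fubini's theorem and (6) give
$$\Pr[U]\operatorname{vol}W\le\int_{|p|\le C}\Pr[f\in U,\ f+\langle p,\psi\rangle\in E]\,dp\le C\Pr[E].\qquad∎$$

Inequality (8) loses information at points with $\Delta(x)\ll|x-x^\star|^2$. The next lemma counts such near ties. Fix a grid of cubes of side $\sqrt e$. Let $T(e,r)$ be the number of cubes containing some $x\in\mathcal X$ with $\Delta(x)\le2e$ and $r\le|x-x^\star|\le2r$.

**Lemma 3.** *If $1\le L\lesssim1$ and $0<e\le4Lr^2$, then*
$$\min(1/e,\,ne)\ \mathbb E\big[T(e,r)\mathbf 1\{\|f\|_{C^2}\le L\}\big]\lesssim G_n .$$

*Proof.* Let $L'=L+C$. Let $B$ be the event that $\|f\|_{C^2}\le L'$ and some $x\in\mathcal X$ has $r/2\le|x-x^\star|\le3r$ and $\Delta(x)\le36Lr^2$. We claim that
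$$\mathbb E\big[T(e,r)\mathbf 1\{\|f\|_{C^2}\le L\}\big]\lesssim\frac e{r^2}\Pr[B].\tag{9}$$
Let $C_1$ be a large constant. If $r\le C_1\sqrt{Le}$, then $T(e,r)\lesssim1$ and $e/r^2\gtrsim1$, and the integrand vanishes outside $B$. So assume $r>C_1\sqrt{Le}$.

Fix a cube and a point $a\in Q$ in it. Let $E_a$ be the set of functions of $C^2$ norm at most $L$ for which this cube is counted. Take $f\in E_a$, with corresponding point $x$.

For $s\in[1/L,2/L]$, any maximizer $y$ of $f-sq_a$ on $\mathcal X$ satisfies $s(q_a(y)-q_a(x))\le2e$. By (7), $|y-a|\le C\sqrt{Le}$. Hence $r/2\le|y-x^\star|\le3r$, and the gap of $x^\star$ for the new function is at most $s(q_a(x^\star)-q_a(y))\le36r^2$. Therefore $f-sq_a\in B_a$, where $B_a$ is the part of $B$ on which the maximizer is within $C\sqrt{Le}$ of $a$.

For $s>0$, every point of $\mathcal X$ in the cube has gap at least $sr^2/4$ for $f+sq_a$, as comparison with $x^\star$ shows. Consequently, for any function $F$, the set $\{s:F+sq_a\in E_a\}$ has diameter at most $8e/r^2$.

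Now apply (6) with $h=-sq_a$. The exponential factor is bounded on $B_a$, because $sL'\le C$. We obtain
$$\frac{\Pr[E_a]}L\le C\int_{1/L}^{2/L}\Pr[f\in B_a,\ f+sq_a\in E_a]\,ds\le\frac{Ce}{r^2}\Pr[B_a].$$
Each function belongs to at most $CL^{D/2}$ of the sets $B_a$. Summing over cubes proves (9).

On $B$, inequality (8) gives $g_z(x)\le50r^2\le100r|x-\pi(z)|$ for $z=z_{L'}$. Put $u=\max(100r,(4/(nr))^{1/3})$. By Lemma 1(ii), $\omega(z,u)\ge r/4\ge1/(nu^3)$. Lemma 2(i) then gives $\Pr[B]\lesssim u^2G_n$. Finally,
$$\min(1/e,ne)\frac e{r^2}\lesssim\min(r^{-2},nr^2)\le\min\big(r^{-2},(nr)^{2/3}\big)\le Cu^{-2}.\qquad∎$$

**Lemma 4.** *(i) $\Gamma_n^\rho\le C\,\Pi_n^{2\rho}$. (ii) If $\rho\lesssim1$ and $\rho'\gtrsim1$, then $\Pi_n^\rho\lesssim\Gamma_n^{\rho'}$.*

*Proof.* (i) Suppose $g_z/2\le\Delta\le2g_z$, so that $x^\star=\pi(z)$. If $h$ witnesses $(b,\epsilon,\rho)$-hardness of $g_z$, then $2h$ witnesses $(b/8,\epsilon,2\rho)$-hardness of $\Delta$. Apply Lemma 2(ii).

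(ii) Choose $L\lesssim1$ with $L\ge3\max(1,\rho/\rho')$ and $\Pr[\|f\|_{C^2}>L]\le1/n$. By (4) we may assume $1\le b\le2\sqrt n$ and $1/n\le\epsilon\le4$. The event $\|f\|_{C^2}>L$ then contributes at most $2$. Off this event, let $(h,x)$ witness hardness of $\Delta$. Put $w=\Delta+\epsilon$ and $z=z_L$.

Suppose first that $L|x-x^\star|^2\le w(x)$. By (8), $g_z(x)+\epsilon/L\le3w(x)/L$, and $w\le L(g_z+\epsilon/L)$ on $\mathcal X$. So $3h/L$ witnesses $(b/L,\epsilon/L,\rho')$-hardness of $g_z$. By Lemma 2(i), $b$ times the probability of this case is at most $CL^{D+1}\Gamma_n^{\rho'}$.

Otherwise choose $e\in\{2^i\epsilon:i\ge0\}$ and a power of two $r$ with $e\le w(x)<2e$ and $r\le|x-x^\star|<2r$. Then $e\le4Lr^2$ and $T(e,r)\ge1$. By (4), $b\le4\min(1/e,ne)$. There are $\lesssim1$ possible pairs $(e,r)$. By Lemmas 3 and 1(iii), this case contributes $\lesssim G_n\lesssim\Gamma_n^{\rho'}$. ∎

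### A.3 Bounding the regret of the algorithm

Let $\mathcal E$ be the event that $\|f\|_{C^2}\le\beta$ and, for all $t\le n$ and $x,x'\in\mathcal X$,
$$|(f-\mu_t)(x)-(f-\mu_t)(x')|\le\beta\,d_t(x,x')+\frac1{16n}.$$
For $C_0$ large, $\Pr[\mathcal E]\ge1-n^{-2}$. This follows from Gaussian tail bounds on the pairs of a net of polynomial size, and the Lipschitz bounds on $f$, $\mu_t$ and $d_t$ from Section A.1. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $C$ to $\mathbb ER_n$. We now work on $\mathcal E$.

Write $w=\Delta+\epsilon$. We claim that at the start of each level
$$|(f-\mu)(x)-(f-\mu)(x^\star)|\le w(x)/4\qquad\text{for all }x\in\mathcal X.\tag{10}$$
This holds for $\epsilon=8\beta$. Applying (10) at $\hat x$ gives $\Delta(\hat x)\le\epsilon/3$ and $\mu(\hat x)-\mu(x^\star)\le\epsilon/4$, and hence $w/2\le\hat w\le2w$. After an admissible design at a level $\epsilon\ge1/n$, the left side of (10) is at most
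$$\frac{2w(x)+2\epsilon}{64}+\frac\epsilon{16}\le\frac{\Delta(x)+\epsilon/2}4 .$$
This proves the claim by induction.

Step 4 incurs regret at most $4K_\epsilon$, and step 3 at most $n\epsilon/3$. Summing over the $\lesssim1$ levels $\epsilon\ge1/n$ that are reached,
$$R_n\le1+4\sum_\epsilon\min(K_\epsilon,n\epsilon).\tag{11}$$

Fix a level, and let $\rho=C_2\beta$ with $C_2$ large. Let $b(x)$ be the supremum of the $b$ for which (3) holds with $g=\Delta$, this $x$ and some $h$. Set $b(x)=0$ if there is none. By (4), $b(x)\le4/w(x)$.

**Lemma 5.** *For each $x$ there is a design $S_x$ with $d_{S_x}(x,x^\star)\le4w(x)/\rho$ and $\sum_{y\in S_x}w(y)\lesssim1+b(x)$.*

*Proof.* Put $b=1+b(x)$ and $\phi_y=k(\cdot,y)$. The set of $h$ satisfying the first and third conditions of (3) is the polar of
$$\{\phi:\|\phi\|\le1/\rho\}\cup\{\pm\sqrt{b/w(y)}\,\phi_y:y\in\mathcal X\}.$$
Every such $h$ has $h(x)-h(x^\star)<w(x)$. By the bipolar theorem there are finitely many coefficients $a_y$ with
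$$\Big\|\phi_x-\phi_{x^\star}-\sum_ya_y\phi_y\Big\|\le\frac{2w(x)}\rho,\qquad M_+:=\sum_y|a_y|\sqrt{w(y)}\le w(x)\sqrt b .$$
If they all vanish, take $S_x$ empty. Otherwise let $M_-=\sum_y|a_y|/\sqrt{w(y)}$. Form $S$ from
$$m=\lceil(1+\eta^2)M_+M_-\rho^2/w(x)^2\rceil$$
independent points, each equal to $y$ with probability $|a_y|/(M_-\sqrt{w(y)})$.

To bound $d_S$, observe an independent prior sample $f'$ at $S$. Multiply each observation by $\operatorname{sign}(a_y)M_-\sqrt{w(y)}$ and average. Given $f'$, this estimator has mean $\sum_ya_yf'(y)$. Its conditional variance has expectation at most $(1+\eta^2)M_+M_-/m\le w(x)^2/\rho^2$. Hence $\mathbb E_S\,d_S(x,x^\star)^2\le5w(x)^2/\rho^2$.

The expected value of $\sum_{y\in S}w(y)$ is $mM_+/M_-\le(1+\eta^2)\rho^2b+\max w$, and $\max w\le10\beta$. By Markov's inequality, some $S$ satisfies both bounds within a factor $3$. ∎

We now combine these designs along a hierarchy of covers. Split $\mathcal X$ into the level sets $\{e\le w<2e\}$, for $e=2^i\epsilon$. Split each level set by the cubes of side $\sqrt e$, and each cube into $\lesssim1$ subcubes of side at most $\sqrt{e/\rho}$.

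In each resulting piece, choose a simplex whose volume, in the affine hull of the piece, is at least half the supremum. Every $x$ in the piece is then an affine combination $\sum_j\alpha_jy_j$ of its at most $D+1$ vertices, with $|\alpha_j|\le2$. Taylor's formula on the unit ball of $\mathcal H$ gives $\|\phi_x-\sum_j\alpha_j\phi_{y_j}\|\le Ce/\rho$.

Let $S$ be the union of the designs $S_{y_j}$ over all vertices of all pieces. For $C_2$ large,
$$d_S(x,x^\star)\le Cw(x)/\rho\le w(x)/(128\beta)\qquad\text{for all }x\in\mathcal X,$$
so $S$ is admissible.

For each $e$, at most $C$ cubes lie within distance $\sqrt e$ of $x^\star$, and each costs $\lesssim1+\sup_xb(x)$. Every other cube meeting the level set costs $\lesssim1/e$, and is counted in $T(e,r)$ for a power of two $r\in[\sqrt e/2,\sqrt D]$. Thus
$$\min(K_\epsilon,n\epsilon)\lesssim1+\min\big(\sup_xb(x),n\epsilon\big)+\sum_{e,r}\min(1/e,ne)\,T(e,r).$$
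For $b\le n\epsilon$ we have $\Pr[\sup_xb(x)>b]\le\Pi_n^\rho/b$, so the middle term has expectation $\lesssim\Pi_n^\rho$. The last sum has $\lesssim1$ terms, which Lemma 3 bounds with $L=\beta$. By (11) and Lemmas 4(ii) and 1(iii),
$$\mathbb ER_n\lesssim\Pi_n^\rho+G_n\lesssim\Gamma_n .$$

### A.4 The lower bound

**Lemma 6.** *Let $M$ be the maximum of $N$ jointly Gaussian variables with unit variances and arbitrary means. For $a\in\mathbb R$ and $\lambda,\kappa>0$,*
$$\Pr[M\ge a]\le\exp(\lambda\kappa+\lambda^2/2)\Pr[M\ge a+\lambda]+N\exp(-\kappa^2/2).$$

*Proof.* Call the variables $\xi_i$ and their means $m_i$. Among variables differing by a constant keep only the largest, so that ties have probability zero. Write $\xi_j=c_{ij}\xi_i+\zeta_{ij}$, with $c_{ij}\le1$ and $(\zeta_{ij})_j$ independent of $\xi_i$. The function $p_i(v)=\Pr[\zeta_{ij}\le(1-c_{ij})v\text{ for all }j]$ is nondecreasing. The density of $M$ is $\sum_i\varphi(v-m_i)p_i(v)$, where $\varphi$ is the standard normal density.

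The parts with $v-m_i>\kappa$ have total mass at most $N\exp(-\kappa^2/2)$. For $v-m_i\le\kappa$,
$$\varphi(v-m_i)p_i(v)\le\exp(\lambda\kappa+\lambda^2/2)\,\varphi(v+\lambda-m_i)p_i(v+\lambda).$$
Integrate over $v\ge a$. ∎

Fix any policy, and let $R=\mathbb ER_n$ and $\rho=1/\beta$. Let $b\le n\epsilon$, and let $H$ be the event that $\Delta$ is $(b,\epsilon,\rho)$-hard. We show that $b\Pr[H]\lesssim1+R$.

We may assume $b\ge2\beta$ and, by (4), $1/n\le\epsilon\le4/b$. Then $m=\lfloor\rho^2b/\epsilon\rfloor$ satisfies $\rho^2b/(2\epsilon)\le m\le n$. Let $H'$ be the part of $H$ on which $R_m\le\rho^2b$ and $\|f\|_{C^2}\le\beta$. By Markov's inequality,
$$\Pr[H]\le\Pr[H']+R/(\rho^2b)+n^{-2}.$$

On $H'$, a witness $(h,x)$ satisfies $\sum_{t\le m}h(x_t)^2\le(R_m+m\epsilon)/b\le2\rho^2$. Put $s=\rho\sqrt{1+2/\eta^2}$. By (1),
$$w(x):=\Delta(x)+\epsilon\le s\,d_m(x,x^\star).$$

Let $\hat x$ be uniform among $x_1,\dots,x_m$, so that $\mathbb E\Delta(\hat x)\le R/m$. On $H'$, one of $x$ and $x^\star$ is at $d_m$-distance at least $w(x)/(2s)$ from $\hat x$. Round it to a point $y$ of a fixed $cn^{-2}$-net $\mathcal N\subseteq\mathcal X$ of size at most $Cn^{2D}$. For $c$ small,
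$$d_m(y,\hat x)\ge\frac{w(x)}{4s},\qquad f(y)-f(\hat x)\ge-w(x).$$
Therefore $H'$ implies $M\ge-4s$, where
$$M=\max\Big\{\frac{f(y)-f(\hat x)}{d_m(y,\hat x)}:\ y\in\mathcal N,\ d_m(y,\hat x)\ge\frac\epsilon{4s}\Big\}.$$
On the other hand, $M\ge4s$ implies $\Delta(\hat x)\ge\epsilon$.

Given $\hat x$ and the history up to time $m$, $M$ is a maximum of Gaussian variables with unit variances. Apply Lemma 6 with $\lambda=8s$ and $\kappa=C\sqrt{\log n}$, noting that $s\kappa\le C$. This gives
$$\Pr[H']\le C\Pr[\Delta(\hat x)\ge\epsilon]+\frac1n\le\frac{CR}{\rho^2b}+\frac1n .$$
Since $b\le2\sqrt n$, we conclude that $b\Pr[H]\lesssim1+R$. Hence $\Pi_n^{1/\beta}\lesssim1+R_n^\star$. Three applications of Lemma 4 now give
$$\Gamma_n\le C\,\Pi_n^2\lesssim\Gamma_n^{1/(2\beta)}\le C\,\Pi_n^{1/\beta}\lesssim1+R_n^\star,$$
where the superscripts are values of $\rho$. This proves Theorem 1. ∎

## B Proof of Theorem 2

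The first inequality is Lemma 1(iii). For the converses, let $(h,x)$ witness $(b,\epsilon,1)$-hardness of $g_z$, with $b\le n\epsilon$. Bounded $b$ contribute a constant to $\Gamma_n$, so assume $b$ is large. Put $s=b^{-1/2}$ and $\pi=\pi(z)$. By (2) and (4),
$$\frac1{ns^2}\le\epsilon\le4s^2,\qquad|x-\pi|\le3s .$$
It suffices to show $\omega(z,\Lambda s)\ge1/(n(\Lambda s)^3)$ for some $\Lambda$ independent of $z,b,\epsilon$. This gives $\Gamma_n\le C_K\Lambda^2G_n$.

**(a)** On a product set, $g_z(y)=\sum_ig_i(y_i)$, and (2) holds coordinate by coordinate. Put $v_i=|z_i-\pi_i|$. At distance $r$ from $\pi_i$ we have $g_i=r^2\pm2v_ir$. With the minus sign, (2) forces $r^2\ge4v_ir$. In both cases
$$2v_ir\le g_i\le r^2+2v_ir.\tag{12}$$

Let $r_i=|x_i-\pi_i|$ and $a_i=|\partial_ih(\pi)|$. Taylor's formula and (3) give $\sum_i(a_ir_i+Cr_i^2)\ge\sum_ig_i(x_i)+\epsilon$. So for some $i$ with $r_i>0$,
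$$a_i+Cs\ge2v_i+\frac\epsilon{Dr_i}.\tag{13}$$

Since the $i$-th factor is $K$-spread, some $y\in\mathcal X$ differs from $\pi$ only in coordinate $i$, by an amount in $[3s,3Ks]$. By (3) and (12), $|h(y)|+|h(\pi)|\le C_Ks\sqrt{s^2+sv_i}$. Taylor's formula then gives $a_i\le C_K(s+\sqrt{sv_i})$. With (13) this yields $v_i\le C_Ks$ and $r_i\ge c_K\epsilon/s\ge c_K/(ns^3)$.

Replace the $i$-th coordinate of $\pi$ by $x_i$. By (12), the resulting point has gap at most $C_Ksr_i$. For a large constant $\Lambda$, Lemma 1(ii) gives $\omega(z,\Lambda s)\ge r_i/2\ge1/(n(\Lambda s)^3)$.

**(b)** For an SE kernel, the spectral representation bounds the derivatives of order $j$ of $h$ by $C^j\sqrt{j!}$. The Taylor polynomial of degree $m$ therefore approximates $h$ in $C^1(Q)$ within $C^m/\sqrt{m!}$. This is at most $1/n$ for some $m=\mathcal O(\log n/\log\log n)$, and $m\le\log n$ for large $n$.

Combine (5) with Markov's polynomial inequality $\sup_Q|\nabla P|\le Cm^2\sup_Q|P|$. Since $\sup_{\mathcal X}|h|\le Cs$ by (3), and $1/n\le Cs$,
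$$\sup_Q|\nabla h|\le Cm^2K^m\big(\sup_{\mathcal X}|h|+1/n\big)\le\Lambda s,\qquad2\le\Lambda=n^{o(1)} .$$
Hence $g_z(x)+\epsilon\le\Lambda s|x-\pi|$. Lemma 1(ii) gives $\omega(z,\Lambda s)\ge\epsilon/(2\Lambda s)\ge1/(n(\Lambda s)^3)$. ∎

## C Proof of Corollary 1

For a product set, $Z=\prod_iZ_i$, and each $Z_i$ has length between $2$ and $3$. Moreover
$$\max_i\omega_i(z_i,u)\le\omega(z,u)\le\sqrt D\max_i\omega_i(z_i,u).$$
Rescaling $u$ by $D^{1/6}$ shows that $G_n(\mathcal X)$ and $\max_iG_n(Y_i)$ agree up to constants. By Theorems 1 and 2, it remains to estimate $G_n(Y)$ for $Y\subseteq[0,1]$.

*Upper bounds.* Suppose $\omega(z,u)\ge1/(nu^3)$. Lemma 1(i) gives $u\ge(4n)^{-1/4}$, and together with (12) it gives $|z-\pi(z)|\le u$. The $u$-neighborhood of $Y$ has length at most $4uN(Y,u)$. Hence
$$G_n(Y)\le Cn^{1/4}N(Y,n^{-1/4}).$$
For the grid we also have $4u\ge\omega(z,u)\ge1/N$, so $G_n\le CN^2$.

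*Lower bounds.* The set $Z$ consists of $Y$, the two outer intervals, and the first and last quarter of every gap of $Y$. So $Z\cap[y,y+u]$ has length at least $u/4$ for $y\in Y$ and $u\le1$.

Suppose $y$ has a neighbor $y'\in Y$ at a distance in $[u,Ku]$. Both points are their own nearest points, so every $z\in Z\cap[y,y+u]$ has $\omega(z,(K+1)u)\ge u/2$. If there are $M$ such points $y$, mutually at least $u$ apart, then
$$G_n(Y)\ge c_KM/u\qquad\text{whenever }n^{-1/4}\le u\le1.\tag{14}$$
Taking $u=\max(1/N,n^{-1/4})$ proves (a), and $u=n^{-1/4}$ proves (b). The cases with $u>1/K$ only affect constants.

For (c), take a $u$-separated subset of $\mathcal X$ of maximal size $P(u)$. Let $M(u)$ count its points having another of its points within $4u$. Then $P(u)\le M(u)+P(4u)$. If $M(u)\le u^{-a}$ for all small $u$, with $a>0$, iteration gives $P(u)=\mathcal O(u^{-a})$. So for each $0<a<s$ there are arbitrarily small $u$ with $M(u)>u^{-a}$. Apply (14) with $K=4$ and $n=\lceil u^{-4}\rceil$. ∎

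## D Proof of Proposition 1

Put $r=n^{-1/2}$. For a polynomial $P$ of degree $m\le\log n$, Markov's polynomial inequality gives $\sup_{[1/2,1]}|P|\le2\sup_{\mathcal X}|P|$. Chebyshev's extrapolation bound extends this to $[0,1]$ with a factor $6^m$. So (5) holds with $K=12$.

Scales $u\ge1/(8J)$ contribute at most $CJ^2$ to $G_n$. For smaller $u$, Lemma 1(i) shows that $\omega(z,u)>0$ can only come from the pair $\{0,r\}$. The condition $r\ge1/(nu^3)$ then forces $u\ge n^{-1/6}$, and $z$ lies within $u$ of the pair. Thus $G_n\le Cn^{1/6}$, and Theorems 1 and 2 give the first claim.

For the second claim, (7) provides $h\in V$ with $h(0)=0$, $h(r)=r$ and $\|h\|\le C$. Let $u=c_0/B$ with $c_0$ small. Let $E$ be the event
$$\|f\|_\infty\le10,\qquad f(0)\ge1+\max_{[1/2,1]}f,\qquad ur\le f(0)-f(r)\le2ur .$$
For each $F$ in a small fixed $C^2$ ball around $-8x^2$, the set of $a\in[-1,1]$ with $F+ah\in E$ has length $u$. Fubini's theorem and (6) give $\Pr[E]\ge cu$. Given $E$, the policy therefore makes at most $CB/u$ queries in $[1/2,1]$ on average.

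Draw $f$ conditionally on $E$, and run the policy either on $f$ or on $f+3uh$. The Kullback–Leibler divergence between the two joint laws of $f$ and the history is at most $Cu^2(nr^2+B/u)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Under $f$, every query other than $0$ costs at least $ur$. Under $f+3uh$, every query at $0$ costs at least $ur$. Considering the event that at least half of the queries are at $0$, the two expected regrets sum to at least $nur/4$. Multiplying by $\Pr[E]$ and applying (6) to the shifted term gives
$$\mathbb ER_n\ge c\,nu^2r\ge c\sqrt n/B^2.\qquad∎$$
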